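# A SHARP QUARTER-POWER LAW FOR SURVIVAL IN BANDITS WITH BOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

Banks and Sundaram (1992) showed that an optimally chosen arm of a discounted bandit with independent arms has a type under which it is kept forever with positive probability. We determine how small this probability can be. Let $U$ be the probability of survival given the type, $\sigma$ the prior standard deviation of the arm's mean, and $\delta$ the discount factor. For rewards in $[0,1]$ and any prior, we prove that $E[U^4]\ge\sigma^4(1-\delta)/256$. Hence some type survives with probability at least $\sigma(1-\delta)^{1/4}/4$. For every $\delta$ and every $\sigma\le1/6$, three Bernoulli types match this bound within an absolute constant. As an application, consider stationary bandits with finitely many types, rewards in $[0,1]$, $\sigma\ge1/6$, and a best type of prior probability at least $1/2$. The worst-case expected number of arms used has order $(1-\delta)^{-1/2}$, and order $(1-\delta)^{-1/4}$ under monotone likelihood ratios. For stochastically ordered types whose rewards have only a bounded $k$th moment, $k>1$, the sharp survival exponent is $\max\{1/4,\,1/(2k-1)\}$.

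KEYWORDS: Bandits, Gittins index, survival, stationary bandits, turnover, heavy tails.

## 1. INTRODUCTION AND SUMMARY

THIS PAPER ASKS HOW LIKELY an optimizing decision-maker is to keep forever the arm she has just selected. The arms are independent. Each produces i.i.d. rewards from an unknown distribution, its *type*, and payoffs are discounted by a factor $\delta\in[0,1)$. The set of types may be finite or infinite.

For finitely many types, Banks and Sundaram (1992), henceforth BS, proved three things about this question. Some type of the selected arm survives forever with positive probability. Under the monotone likelihood ratio property (MLRP), the best type is the most likely to do so. And when infinitely many ex ante identical arms are available, the expected number that are ever used is finite. These results give no rates. Our purpose is to find the best rates that can be attached to them.

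Section 3 derives three inequalities from the definition of the Gittins index. Section 4 combines them into the main result, Theorem 4.1. Let rewards lie in $[0,1]$, let $\sigma$ be the prior standard deviation of the mean reward, and let $U$ be the survival probability as a function of the type. Then

$$E[U^4]\ \ge\ \sigma^4(1-\delta)/256 .$$

No ordering of the types is assumed. In particular, some type survives with probability at least $\sigma(1-\delta)^{1/4}/4$. Theorem 4.2 shows that, for $\sigma\le1/6$, only the constant can be improved. This remains so for three Bernoulli types, where MLRP holds.

The theorem also singles out the fourth moment. Suppose $n$ consumers independently try the same product, each with her own supply of alternatives. All of them stay with it forever with probability $E[U^n]$. For fixed $\sigma\le1/6$, the worst case of this probability has the same order, $1-\delta$, for one, two, three, or four consumers. For more than four it has order $(1-\delta)^{n/4}$.

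Section 5 keeps rewards in $[0,1]$ and takes up a question raised by BS, namely what depends on having finitely many types. For a fixed arm with finitely many types, the largest survival probability stays away from zero as $\delta\to1$. For a fixed arm with countably many Bernoulli types, it can come within an arbitrarily slowly growing factor of $(1-\delta)^{1/4}$ along a sequence of discount factors (Theorem 5.1).

The same section treats turnover in stationary bandits with finitely many types, $\sigma\ge1/6$, and a best type of prior probability at least $1/2$. The worst-case expected number of arms used has order $(1-\delta)^{-1/2}$ in general, and order $(1-\delta)^{-1/4}$ under MLRP (Theorem 5.2).

Section 6 replaces bounded rewards by a bound on the $k$th moment, $k>1$, for types ordered by stochastic dominance. The exponent $1/4$ persists exactly when $k\ge5/2$. Below that threshold it is $1/(2k-1)$ (Theorem 6.1).

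We close with the related literature. Incomplete learning in bandits goes back to Rothschild (1974), and Brezzi and Lai (2000) established it beyond the finitely supported priors of BS. Rosenberg, Solan, and Vieille (2010) give a tight bound on a different quantity, the total reward sacrificed to experimentation. Quantitative estimates of lock-in are known for greedy and related myopic rules (Bayati et al. (2020), Banihashem et al. (2023)). Work on infinitely many arms, such as Berry et al. (1997), Wang, Audibert, and Munos (2008), and Kalvit and Zeevi (2020), mainly concerns regret. We know of no published rate for survival given the type under the optimal strategy, outside two-type cases such as Example 5.2 of BS.

Our starting point is the martingale argument of BS, whose outline they credit to A. McLennan. We make its separating functional explicit by restarting the optimal stopping rule, in the spirit of Katehakis and Veinott (1987). The main new step is to test that functional against a stopped sum of the rewards.

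Section 2 fixes notation, Sections 3 to 6 present the results, and Section 7 lists open questions. The longer proofs are in the Appendices.

## 2. THE FRAMEWORK

An *arm* consists of a standard Borel space of types, a prior $\pi$, and a reward distribution that depends measurably on the type $\theta$. Given $\theta$, the rewards $r_1,r_2,\dots$ are i.i.d. with mean $\mu(\theta)$. We assume that $\mu$ is bounded and that its prior standard deviation $\sigma$ is positive. A *best type* is one of highest mean. When the types are countable, each has positive prior probability.

We write $P_\theta$ and $E_\theta$ for probability and expectation given the type, and $E$ when the type is drawn from $\pi$. The posterior after $t$ rewards is $\pi_t$. For a function $F$ of the type, put

$$\langle F\rangle=\int F\,d\pi,\qquad \langle F\rangle_t=\int F\,d\pi_t ,$$

and let $\|F\|_s$ be its norm in $L^s(\pi)$.

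Let $H=1/(1-\delta)$. Let $\zeta\ge1$ be independent of everything else, with $P(\zeta>t)=\delta^t$. A *rule* is a possibly randomized stopping time $\rho\in\{1,2,\dots,\infty\}$ of the rewards. Its discounted duration is

$$T^\rho(\theta)=E_\theta\sum_{0\le t<\rho}\delta^t=E_\theta[\rho\wedge\zeta]\in[1,H].$$

The Gittins index, in units of reward per period, is

$$g(\pi)=\sup_\rho\frac{\langle\mu T^\rho\rangle}{\langle T^\rho\rangle}.\tag{2.1}$$

Optimal strategies play an arm of highest index (Gittins and Jones (1974); BS, Theorem 4.1). Write $g=g(\pi)$, and define

$$\tau=\inf\{t\ge1: g(\pi_t)<g\},\qquad U(\theta)=P_\theta(\tau=\infty).$$

An arm that is optimal now remains optimal at least until $\tau$, because the other indices do not move while it is played. Lower bounds on $U$ therefore apply to an optimally selected arm in any bandit.

A *stationary bandit* has infinitely many independent copies of one arm. We use the optimal strategy of BS that replaces each arm by a fresh one at time $\tau$. Here $U$ is exactly the survival probability. The number of arms used is geometric, with mean

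$$\mathcal N=1/\langle U\rangle .$$

The types satisfy *MLRP* if they have densities, or mass functions, with $f_\theta(r)f_{\theta'}(r')\ge f_\theta(r')f_{\theta'}(r)$ whenever $\mu(\theta)\ge\mu(\theta')$ and $r>r'$. With finitely many types and MLRP, the best type survives with probability $\|U\|_\infty$ (BS, Corollary 5.1).

## 3. THREE PROPERTIES OF THE INDEX

Put $x(\theta)=\mu(\theta)-g$ and $T=T^\tau$. The supremum in (2.1) is attained by $\tau$ (Gittins, Glazebrook, and Weber (2011, Ch. 2)). The reason does not depend on the type space. If each play is charged $g$, then continuing is optimal at exactly those beliefs whose index is at least $g$, and the value at $\pi$ is zero. Thus

$$\langle xT^\rho\rangle\le0\ \text{ for every rule }\rho,\qquad\langle xT\rangle=0.\tag{3.1}$$

Attainment at the posterior gives

$$g(\pi_t)\ge g\iff\langle xT^\rho\rangle_t\ge0\ \text{ for some rule }\rho.\tag{3.2}$$

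Since $\sigma>0$, (3.1) forces $x$ to take both signs with positive prior probability. Our bounds all pass through the quantity

$$Z=\langle x^+TU\rangle .$$

The following lemmas are proved in Appendix I.

LEMMA 3.1: (i) *$U=0$ for almost every type with $x<0$.*

(ii) *Let $\omega$ be a random variable with values in an interval of length $\ell$. Suppose that, on each event $\{\tau=t\}$ with $t$ finite, $\omega$ is a function of $r_1,\dots,r_t$ and $\zeta$. Then*

$$\langle xT\,E_\theta\omega\rangle\le\ell Z .$$

The measures $x^+T\,d\pi$ and $x^-T\,d\pi$ have equal mass. Part (ii) says that if survival is rare, the data collected before rejection can barely tell these two measures apart. The next lemma applies this to a stopped sum.

LEMMA 3.2: *Let $\phi$ be a function of the reward, with mean $e(\theta)=E_\theta\phi(r_1)$, and let $h>0$. Suppose that $|\phi|\le h$, and that $E_\theta\phi(r_1)^2\le h^2/H$ and $xe\ge0$ for every type. Then*

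$$\Big\langle\frac{x\,e\,T^2}{h+H|e|}\Big\rangle\le8Z .$$

The last lemma limits how far the prior can extend above its own index.

LEMMA 3.3: *If rewards lie in $[0,1]$, then $\langle(x^+)^2\rangle\le1/H$.*

## 4. THE PROBABILITY OF SURVIVAL

THEOREM 4.1: *For every arm with rewards in $[0,1]$ and every $\delta\in[0,1)$,*

$$\sigma^2\le8\big\langle(\sqrt H+Hx^+)\,U^2\big\rangle,\tag{4.1}$$

*and consequently*

$$\|U\|_\infty\ \ge\ \|U\|_4\ \ge\ \tfrac14\,\sigma(1-\delta)^{1/4}.$$

PROOF: Take $\omega=r_1-g$ in Lemma 3.1(ii). Since $T\ge1$,

$$\sigma^2\le\langle x^2\rangle\le\langle x^2T\rangle\le Z.\tag{4.2}$$

Next take $\phi(r)=r-g$ and $h=\sqrt H$ in Lemma 3.2, so that $e=x$. By the Cauchy–Schwarz inequality,

$$Z^2\le\Big\langle\frac{(x^+)^2T^2}{\sqrt H+Hx^+}\Big\rangle\big\langle(\sqrt H+Hx^+)U^2\big\rangle\le8Z\,\big\langle(\sqrt H+Hx^+)U^2\big\rangle .$$

Dividing by $Z>0$ and using (4.2) gives (4.1).

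By Lemma 3.3, $\|\sqrt H+Hx^+\|_2\le2\sqrt H$. A second application of Cauchy–Schwarz, now to (4.1), yields $\sigma^2\le16\sqrt H\,\|U\|_4^2$. *Q.E.D.*

To show that the bound is sharp, we give the best type a slightly inferior twin. If the twin is hard to detect and the other types are cheap to screen out, an incumbent has almost no advantage over a fresh arm. Very weak adverse evidence then causes its dismissal. The next lemma, proved in Appendix II, makes this precise. Subscripts denote evaluation at a type.

LEMMA 4.1: *Consider an arm with finitely many types. Let the best type $A$ have prior probability $p$. Let type $B$ have prior probability $w\le p$ and mean $\mu_A-\Delta$, where $\Delta>0$, and let all other types have lower means than $B$. Suppose that, for some $a>0$:*

(a) *$T_B^\rho\ge(1-a)T_A^\rho$ for every rule $\rho$;*

(b) *$f_B\le(1+a)f_A$;*

(c) *some rule $\eta$ satisfies $T_B^\eta\le T_A^\eta$ and*

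$$\sum_{\theta\ne A,B}\pi(\theta)(\mu_A-\mu_\theta)T_\theta^\eta\le a\,w\,\Delta\,T_A^\eta .$$

*Then $\|U\|_\infty\le6a$.*

For Bernoulli types, condition (a) is supplied by the following estimate, also proved in Appendix II.

LEMMA 4.2: *Let $A$ and $B$ be Bernoulli with means $1/2$ and $(1-\xi)/2$, where $0<\xi\le1/2$. Then $T_B^\rho\ge(1-2\xi\sqrt H)\,T_A^\rho$ for every rule $\rho$.*

*Example 4.1:* Fix $q\in(0,1/4]$ and set $\xi=\sqrt q\,H^{-3/4}$. There are three Bernoulli types.

| Type | Mean | Prior probability |
|---|---|---|
| $A$ | $1/2$ | $1/2$ |
| $B$ | $(1-\xi)/2$ | $1/2-q$ |
| $C$ | $0$ | $q$ |

Take $a=8\sqrt q\,H^{-1/4}$. Condition (a) follows from Lemma 4.2, and (b) holds because $f_B\le(1+\xi)f_A$.

For (c), let $\eta$ stop after one play if the first reward is $0$, and never stop otherwise. Then $T_C^\eta=1$, $T_B^\eta\le T_A^\eta$, and $T_A^\eta\ge H/2$. The left side of the inequality in (c) is $q/2$. The right side is at least $a\xi H/16=q/2$. Hence

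$$\|U\|_\infty\le48\sqrt q\,(1-\delta)^{1/4}.$$

The variance of the mean is at least $\pi(A)\pi(C)(\mu_A-\mu_C)^2=q/8$.

For low moments of $U$, a different configuration is worse.

*Example 4.2:* Three types pay the constant rewards $1$, $1/2$, and $0$. The first has prior probability $m=(1-\delta)/2$, and the other two share the remainder equally. The rule that keeps only the first type shows that

$$g\ge\frac{1/2+(1-m)/4}{1/2+(1-m)}>\frac12 .$$

So $U$ is the indicator of the first type, and $\langle U^s\rangle=(1-\delta)/2$ for every finite $s\ge1$. The variance of the mean is at least $(1-m)/16\ge1/32$.

These two examples determine the worst-case order in $1-\delta$ of every moment. Let $S_s(\sigma_0,\delta)$ be the infimum of $\|U\|_s$ over arms with rewards in $[0,1]$ and $\sigma\ge\sigma_0$.

THEOREM 4.2: *Let $0<\sigma_0\le1/6$ and $\delta\in[0,1)$.*

(i) *For $4\le s\le\infty$,*

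$$\tfrac14\,\sigma_0(1-\delta)^{1/4}\le S_s(\sigma_0,\delta)\le136\,\sigma_0(1-\delta)^{1/4}.$$

(ii) *For $1\le s\le4$,*

$$\tfrac1{256}\,\sigma_0^4(1-\delta)\le S_s(\sigma_0,\delta)^s\le\tfrac12(1-\delta).$$

*The same bounds hold if the infimum is restricted to three-type arms satisfying MLRP.*

PROOF: The lower bounds follow from Theorem 4.1, since $\|U\|_s\ge\|U\|_4$ for $s\ge4$ and $U^s\ge U^4$ for $s\le4$. For the upper bounds, use Example 4.1 with $q=8\sigma_0^2$, and Example 4.2. Both satisfy MLRP. *Q.E.D.*

## 5. THE NUMBER OF TYPES AND THE NUMBER OF ARMS

The arm in Example 4.1 changes with $\delta$. Whether a single arm can behave in the same way depends on the number of its types.

THEOREM 5.1: (i) *Suppose an arm has finitely many types and rewards in $[0,1]$, and that distinct means differ by at least $\Delta$. Then $\|U\|_\infty\ge\Delta$ for every $\delta$.*

(ii) *Let $p<1$, and let $\psi(\delta)\to\infty$ as $\delta\to1$. There is an arm with countably many Bernoulli types, whose best type has prior probability at least $p$, such that*

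$$\|U\|_\infty\le\psi(\delta)(1-\delta)^{1/4}$$

*along a sequence of discount factors tending to $1$.*

The proof is in Appendix II. For part (ii), we add one twin of the best type at a time. Each is given so little weight that it does not disturb the earlier ones.

REMARK 1: With two types, part (i) gives $\|U\|_\infty\ge2\sigma$ for all $\delta$. Example 4.1 therefore uses the fewest types possible.

REMARK 2: In a fixed stationary bandit with finitely many types and rewards in $[0,1]$, part (i) keeps $\mathcal N$ bounded as $\delta\to1$. By part (ii), this fails for countably many types, even if MLRP holds and 99 percent of the arms are of the best type.

We now bound turnover uniformly over stationary bandits in which the best type is common.

THEOREM 5.2: *Consider a stationary bandit with rewards in $[0,1]$ and a best type of prior probability at least $p>0$.*

(i) *$\mathcal N\le16\,\sigma^{-2}p^{-1/2}(1-\delta)^{-1/2}$.*

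(ii) *With finitely many types and MLRP, $\mathcal N\le4\,\sigma^{-1}p^{-1}(1-\delta)^{-1/4}$.*

(iii) *Among such bandits with finitely many types, $p=1/2$, and $\sigma\ge1/6$, the supremum of $\mathcal N$ has order $(1-\delta)^{-1/2}$ as $\delta\to1$. Under the further restriction of MLRP, it has order $(1-\delta)^{-1/4}$.*

PROOF: Lemma 3.3 gives $x^+\le(pH)^{-1/2}$. Inserting this in (4.1) and using $U^2\le U$, we get $\sigma^2\le16\sqrt{H/p}\,\langle U\rangle$. This is (i).

Under the hypotheses of (ii), $\langle U\rangle\ge p\|U\|_\infty$, and Theorem 4.1 applies.

For (iii), Example 4.1 with $q=1/4$ settles the MLRP case. The next example settles the general case. *Q.E.D.*

*Example 5.1:* Take $A$ and $B$ as in Lemma 4.2, with $\xi=1/(4\sqrt H)$ and $\Delta=\xi/2$. Let $g=1/2-\epsilon$ be the index of the two-type arm with prior odds $4:1$ on $A$. Since $T_B^\rho\ge T_A^\rho/2$,

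$$\epsilon=\inf_\rho\frac{\Delta T_B^\rho}{4T_A^\rho+T_B^\rho}\in[\Delta/9,\ \Delta).$$

Add a type $C$ that always pays $1/16$, and a type $D$ that always pays $g+\epsilon/2$. Give $A,B,C,D$ the probabilities $1/2,\ 1/8,\ m_C,\ m_D$, where

$$m_C+m_D=3/8,\qquad m_DH\epsilon/2=m_C(g-1/16).$$

Then $m_D\le27/\sqrt H$. As $\delta\to1$, $\sigma^2$ tends to $\frac38\cdot\frac58\cdot(\frac7{16})^2>\frac1{36}$.

For any rule, each of the pairs $\{A,B\}$ and $\{C,D\}$ contributes at most zero to $\langle(\mu-g)T^\rho\rangle$. The first reward reveals the pair, so a single rule makes both contributions zero. The four-type arm therefore also has index $g$. By Lemma 3.1(i), $U_B=U_C=0$.

Let $L_t$ be the likelihood ratio of $B$ to $A$. By (3.2), retention after a Bernoulli history requires

$$4\epsilon T_A^\rho\ge L_t(\Delta-\epsilon)T_B^\rho$$

for some rule $\rho$. Every rule satisfies $4\epsilon T_A^\rho\le(\Delta-\epsilon)T_B^\rho$, so retention requires $L_t\le1$. Thus $L_\tau\le1+\xi$, and

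$$1=P_B(\tau<\infty)=E_A[L_\tau;\tau<\infty]\le(1+\xi)(1-U_A).$$

It follows that $U_A\le\xi$ and $\langle U\rangle\le\xi/2+m_D\le28/\sqrt H$. Hence $\mathcal N\ge(1-\delta)^{-1/2}/28$.

## 6. UNBOUNDED REWARDS

BS assume only that the means are bounded. Under that assumption no bound in terms of $\sigma$ and $\delta$ is possible. Take two equally likely types, one paying $0$ always, and the other paying $1/\lambda$ with probability $\lambda$ and $0$ otherwise. Then $\sigma=1/2$. A first reward of $0$ causes rejection, so $\|U\|_\infty=\lambda$, which can be arbitrarily small.

For ordered types, any higher moment restores a power law. Call the types *stochastically ordered* if any two are comparable by first-order stochastic dominance. MLRP implies this.

THEOREM 6.1: *Let $k>1$, $0<\sigma_0\le1/6$, and*

$$\gamma=\max\Big\{\frac14,\ \frac1{2k-1}\Big\}.$$

*Consider arms with stochastically ordered types, $\sigma\ge\sigma_0$, and $E_\theta|r_1|^k\le1$ for every type. There is $c=c(k,\sigma_0)>0$ such that, for every $\delta\in[0,1)$, the infimum of $\|U\|_\infty$ over these arms lies between $c(1-\delta)^\gamma$ and $24(1-\delta)^\gamma$. The upper bound is met by a three-type arm satisfying MLRP.*

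The lower bound comes from applying Lemma 3.2 to truncated rewards, and is proved in Appendix III. For $k\ge5/2$, the upper bound is Example 4.1 with $q=1/4$. For $k<5/2$, it is better to hide the difference between the twins in a rare prize.

*Example 6.1:* Let $J=H^{2/(2k-1)}$ and $\lambda=J^{-k}/2$. Type $A$ pays $J$ with probability $\lambda$ and $1/2$ otherwise. Type $B$ always pays $1/2$, and type $C$ always pays $0$. The prior is $(1/2,1/4,1/4)$. MLRP holds, all $k$th moments are at most $1$, and $\sigma^2\ge3/64$. We verify the conditions of Lemma 4.1 with $a=4H^{-1/(2k-1)}$.

Run a rule $\rho$ under $A$ and under $B$, with the same randomization and the same $\zeta$. The two runs agree until the first prize. A prize occurs within the first $\rho\wedge\zeta$ plays with probability at most $\lambda T_A^\rho$, and it adds at most $H$ plays in expectation. So $T_A^\rho-T_B^\rho\le\lambda HT_A^\rho\le aT_A^\rho$, which is (a).

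Condition (b) holds because $1/(1-\lambda)\le1+2\lambda\le1+a$.

For (c), stop only if the first reward is $0$. Then $T_A^\eta=T_B^\eta=H$, and the left side is at most $1/4$. Since $\Delta\ge\lambda J/2=1/(aH)$, the right side is at least $1/4$. Therefore $\|U\|_\infty\le24(1-\delta)^{1/(2k-1)}$.

REMARK: After rescaling, the lower bound with exponent $1/4$ covers normal rewards with a common variance and bounded means. The threshold $5/2$ differs from the one for regret, where two moments already give the rates of the bounded case (Bubeck, Cesa-Bianchi, and Lugosi (2013)).

## 7. CONCLUSION

For rewards in $[0,1]$, the survival theorem of BS can be strengthened to a bound of order $\sigma(1-\delta)^{1/4}$, and no further in terms of $\sigma$ and $\delta$. Restricting attention to three types with MLRP does not improve this order.

Several questions are left open. We have not found the best constants, nor the sharp dependence on $\sigma$ for moments below the fourth. Theorem 5.1(ii) holds along a sequence of discount factors, and one may ask whether a single arm attains the exponent $1/4$ in the full limit. Finally, our proof of Theorem 6.1 uses stochastic ordering to ensure that truncation preserves the ranking of the types. We do not know whether that assumption can be dropped.

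## APPENDIX I

### I.1. Proof of Lemma 3.1

(i) By the strong law, $\mu(\theta)$ is almost surely a function of the reward sequence. Martingale convergence then gives $\langle x^\pm\rangle_t\to x^\pm(\theta)$ almost surely. By (3.2) and $1\le T^\rho\le H$, retention at time $t$ requires $H\langle x^+\rangle_t\ge\langle x^-\rangle_t$. When $x(\theta)<0$, this eventually fails.

(ii) Since $\langle xT\rangle=0$, we may add a constant to $\omega$ and assume $0\le\omega\le\ell$.

Regard $\tau$ as a fixed function of a reward sequence. Applied afresh to the rewards after time $t$, it is one of the rules available at the belief $\pi_t$, and its discounted duration is again $T(\theta)$. On $\{\tau=t\}$ we have $g(\pi_t)<g$, so (3.2) gives $\langle xT\rangle_t<0$. Conditioning on $r_1,\dots,r_t$ and $\zeta$,

$$E[xT\omega;\ \tau=t]=E[\omega\,\langle xT\rangle_t;\ \tau=t]\le0 .$$

All the variables are bounded, so we may sum over $t$. This leaves

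$$\langle xT\,E_\theta\omega\rangle\le E[xT\omega;\ \tau=\infty]\le\ell\,\langle x^+TU\rangle .\qquad\textit{Q.E.D.}$$

### I.2. Proof of Lemma 3.2

Define

$$Y_t=\sum_{j=1}^t\phi(r_j),\qquad\eta=\inf\{t:|Y_t|\ge h\},\qquad N=\tau\wedge\eta\wedge\zeta .$$

*Step 1:* Fix a type. The pair $(Y_t,\mathbf 1\{N>t\})$ is independent of $r_{t+1}$, and $|Y_t|<h$ when $N>t$. Also $E_\theta N\le H$. Summing the increments of $Y$ and of $Y^2$ gives

$$E_\theta Y_N=e\,E_\theta N,\qquad E_\theta Y_N^2\le\big(h^2/H+2h|e|\big)E_\theta N.\tag{I.1}$$

*Step 2:* The times $N$ and $\tau\wedge\zeta$ differ only on $\{\eta<\tau\wedge\zeta\}$. On this event $|Y_N|\ge h$. Moreover, $\zeta-\eta$ has conditional mean $H$ there, because $\zeta$ is geometric and independent of the rewards. Hence

$$T-E_\theta N\le H\,P_\theta(\eta<\tau\wedge\zeta)\le\frac H{h^2}E_\theta Y_N^2\le\Big(1+\frac{2H|e|}h\Big)E_\theta N .$$

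Rearranging,

$$E_\theta N\ge\frac{hT}{2(h+H|e|)}.\tag{I.2}$$

*Step 3:* The variable $Y_N$ lies in $[-2h,2h]$ and uses no reward after $\tau$. Lemma 3.1(ii) and (I.1) give $\langle xeT\,E_\theta N\rangle\le4hZ$. Since $xe\ge0$, we may substitute (I.2), and the lemma follows. *Q.E.D.*

### I.3. Proof of Lemma 3.3

We turn rewards into coin flips, as in Agrawal and Goyal (2012). After a reward $r$, take a step $+1$ with probability $(1+r-g)/2$, and a step $-1$ otherwise. Given the type, this produces a simple random walk from $0$ with drift $x$. Let $\rho$ be the time at which it first reaches $-1$.

If $x<0$, then $E_\theta\rho=1/|x|$, so $xT^\rho\ge-1$. If $x>0$, then $P_\theta(\rho=\infty)=2x/(1+x)\ge x$, so $xT^\rho\ge Hx^2$. By (3.1),

$$0\ge\langle xT^\rho\rangle\ge H\langle(x^+)^2\rangle-1.\qquad\textit{Q.E.D.}$$

## APPENDIX II

### II.1. Proof of Lemma 4.1

We may assume $a<1/6$. Put $\epsilon=\mu_A-g$. Using the rule $\eta$ in (2.1), and then (c) and $w\le p$, we obtain

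$$\epsilon\le\frac{w\Delta T_B^\eta+aw\Delta T_A^\eta}{pT_A^\eta+wT_B^\eta}\le\frac{w\Delta}{p+w}+\frac{aw\Delta}p\le\frac{w\Delta}{p+w}(1+2a).$$

It follows that

$$\Delta-\epsilon\ge\frac{p\Delta}{p+w}(1-2a)>0 .$$

Thus every type other than $A$ has $x<0$, and so has $U=0$ by Lemma 3.1(i).

Let $L_t=\prod_{j\le t}f_B(r_j)/f_A(r_j)$, which is well defined under $P_A$. Suppose the arm is retained at time $t$. Apply (3.2) and discard the nonpositive terms of the remaining types. This gives a rule $\rho$ with

$$p\,\epsilon\,T_A^\rho\ge wL_t(\Delta-\epsilon)T_B^\rho .$$

By (a) and the two bounds above,

$$L_t\le\Lambda:=\frac{1+2a}{(1-2a)(1-a)} .$$

Also $L_0=1\le\Lambda$. By (b), $L_\tau\le(1+a)\Lambda$ when $\tau$ is finite. Therefore

$$1=P_B(\tau<\infty)=E_A[L_\tau;\tau<\infty]\le(1+a)\Lambda\,(1-U_A).$$

So $1-U_A\ge(1-4a)(1-2a)\ge1-6a$. *Q.E.D.*

### II.2. Proof of Lemma 4.2

We use the standard information inequality for sequential experiments (see Kaufmann, Cappé, and Garivier (2016, Lemma 1)). If $N$ is a possibly randomized stopping time, finite under both types, and the event $F$ is determined by time $N$, then

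$$\mathrm{kl}\big(P_A(F),P_B(F)\big)\le E_A[N]\;\mathrm{KL}(f_A\|f_B).$$

Here $\mathrm{kl}$ is the binary relative entropy. It satisfies $\mathrm{kl}(u,u')\ge(\sqrt u-\sqrt{u'})^2$.

Take $N=\rho\wedge\zeta$ and $F=\{\zeta\le\rho\}$, counting $\zeta$ as part of the randomization. Then $E_AN=T_A^\rho$ and $P_\theta(F)=T_\theta^\rho/H$. Moreover, $\mathrm{KL}(f_A\|f_B)=-\frac12\log(1-\xi^2)\le\xi^2$. Hence

$$\Big(\sqrt{T_A^\rho}-\sqrt{T_B^\rho}\Big)^2\le H\xi^2\,T_A^\rho ,$$

which implies the lemma. *Q.E.D.*

### II.3. Proof of Theorem 5.1

(i) By (3.1), $\langle x^+T\rangle$ and $\langle x^-T\rangle$ have a common value $I>0$. Let $x_1$ be the smallest positive value of $x$, and $-x_2$ its largest negative value. Then $x_1+x_2\ge\Delta$, and (4.2) gives

$$\Delta I\le(x_1+x_2)I\le\langle x^2T\rangle\le Z\le\|U\|_\infty I .$$

(ii) We may assume $p\ge1/2$. Let $A$ be Bernoulli with mean $1/2$. Let $\pi^0$ put mass $(1-p)/2$ on the type that always pays $0$, and the rest on $A$.

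At each stage $j\ge1$ we construct a finitely supported prior $\pi^j$, a discount factor $\delta_j$, an integer $n_j$, and a tolerance $\epsilon_j>0$. Write $c_j=\psi(\delta_j)(1-\delta_j)^{1/4}$.

*Step 1: Adding a twin.* Choose $w_j>0$ with $w_j\le2^{-j-1}(1-p)$, and with $w_j\le2^{-j}\epsilon_i$ for $1\le i<j$. For a large $H$, still to be chosen, form $\pi^j$ from $\pi^{j-1}$ by moving mass $w_j$ from $A$ to the Bernoulli type $B_j$ of mean $(1-\xi_j)/2$, where $\xi_j=H^{-3/4}$.

Fix a number $m$ strictly between $1/2$ and the second highest mean in $\pi^{j-1}$. Let $\eta$ be the first time the average reward falls below $m$. This rule does not depend on $H$.

Under $A$, the walk $\sum(r_t-m)$ has positive drift, so $P_A(\eta=\infty)>0$. Under the other types of $\pi^{j-1}$ it has negative drift, so $E_\theta\eta<\infty$. Also $T_A^\eta\ge HP_A(\eta=\infty)$, and a monotone coupling gives $T_{B_j}^\eta\le T_A^\eta$.

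Condition (c) of Lemma 4.1 therefore holds with $a=O(1/(\xi_jH))=O(H^{-1/4})$, where the constant depends only on $\pi^{j-1}$, $m$, and $w_j$. Conditions (a) and (b) hold with $a=2H^{-1/4}$, by Lemma 4.2 and $f_{B_j}\le(1+\xi_j)f_A$. Thus $\|U\|_\infty=O(H^{-1/4})$.

Since $\psi\to\infty$, we can fix $H\ge j$, and with it $\delta_j$, so large that $\|U\|_\infty<c_j/2$ and $n_i\xi_j\le c_i$ for $1\le i<j$.

*Step 2: Stability.* Let $\tau_j$ be the rejection time for $(\pi^j,\delta_j)$. Choose $n_j$ so that $P_\theta(\tau_j>n_j)<c_j/2$ for each of the finitely many types of $\pi^j$.

At a fixed discount factor, the index (2.1) is continuous in the prior with respect to total variation, because $1\le T^\rho\le H$ uniformly in $\rho$. So is the posterior after a fixed history, because $A$ gives every history positive probability. There are finitely many histories of length at most $n_j$, and rejection is defined by a strict inequality.

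Hence there is $\epsilon_j>0$ with the following property. At the discount factor $\delta_j$, every prior on Bernoulli types within total variation distance $\epsilon_j$ of $\pi^j$ satisfies $\{\tau>n_j\}\subset\{\tau_j>n_j\}$.

*Step 3: The limit.* The priors $\pi^j$ converge to a prior $\pi$ with $\pi(A)\ge p$, and $\pi$ is within $\epsilon_j$ of $\pi^j$ for every $j\ge1$. So under $(\pi,\delta_j)$, every type has $U(\theta)\le P_\theta(\tau_j>n_j)$.

For the types of $\pi^j$, this is less than $c_j/2$. For $B_i$ with $i>j$, coupling the first $n_j$ rewards with those of $A$ bounds it by $c_j/2+n_j\xi_i/2\le c_j$. Thus $\|U\|_\infty\le c_j$ at $\delta_j$, and $\delta_j\to1$. *Q.E.D.*

## APPENDIX III

### Proof of the Lower Bound in Theorem 6.1

*Step 0: Truncation.* For $J\ge1$, let $[r]_J$ be the point of $[-J,J]$ nearest to $r$. Put $m_J(\theta)=E_\theta[r_1]_J$ and $b=J^{1-k}$. The moment bound gives $|m_J|\le1$ and $|m_J-\mu|\le b$.

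Stochastic ordering implies $\sup_{x<0}m_J\le\inf_{x>0}m_J$. The supremum is at most $g+b$, and the infimum is at least $g-b$. We can therefore choose $g_J$ between them with $|g_J-g|\le b$. Necessarily $|g_J|\le1$.

Let $\phi(r)=[r]_J-g_J$, with mean $e(\theta)$. Then $|e-x|\le2b$, and

$$xe\ge0,\qquad|e|\ge|x|/2\ \text{ whenever }|x|\ge4b.\tag{III.1}$$

Moreover, $|\phi|\le2J$ and $E_\theta\phi(r_1)^2\le4\max\{1,J^{2-k}\}$.

*Step 1: A lower bound on $Z$.* Use the truncation level $J_0$ defined by $4J_0^{1-k}=\sigma_0/2$. Apply Lemma 3.1(ii) to $\omega=\phi(r_1)$. By (III.1),

$$2J_0Z\ge\langle xeT\rangle\ge\tfrac12\big\langle x^2\,\mathbf 1\{|x|\ge\sigma_0/2\}\big\rangle\ge\tfrac38\sigma_0^2.\tag{III.2}$$

From now on use the level $J=H^{2\gamma}$. The definition of $\gamma$ gives

$$J^2\ge H,\qquad J^k\ge H,\qquad bH\le H^\gamma\le J .$$

In particular, $E_\theta\phi(r_1)^2\le4J^2/H$.

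*Step 2: An upper bound on $\langle x^+\rangle$.* Let $Y_t=\sum_{j\le t}\phi(r_j)$, and let $\rho$ be the first time that $Y_t\le-4J$. There are three cases.

If $x\le-4b$, Wald's identity gives $|e|\,E_\theta[\rho\wedge n]=-E_\theta Y_{\rho\wedge n}\le6J$ for all $n$. By (III.1), $|x|T^\rho\le12J$.

If $-4b<x<0$, then $|x|T^\rho\le4bH\le4J$.

If $x>0$, then $e\ge0$. Kolmogorov's maximal inequality, applied to $Y_t-et$, gives $P_\theta(\rho\le t)\le t/(4H)$. Hence

$$T^\rho\ge\sum_{t\ge0}\delta^t\Big(1-\frac t{4H}\Big)\ge\frac{3H}4 .$$

Since $\langle xT^\rho\rangle\le0$, the three cases together yield

$$H\langle x^+\rangle\le16J.\tag{III.3}$$

*Step 3: An upper bound on $Z$.* Lemma 3.2 applies with $h=2J$. The function $e\mapsto e/(2J+He)$ is increasing for $e\ge0$, so (III.1) gives

$$\Big\langle\frac{x^2T^2}{4J+Hx}\,\mathbf 1\{x\ge4b\}\Big\rangle\le8Z .$$

Write $u=\|U\|_\infty$, and split $Z$ according to whether $x<4b$ or $x\ge4b$. The first part is at most $4bHu$. For the second, use Cauchy–Schwarz together with $\langle4J+Hx^+\rangle\le20J$, which follows from (III.3). We obtain

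$$Z\le4bHu+u\sqrt{160JZ}\le4bHu+\tfrac12Z+80Ju^2 .$$

With $y=H^\gamma u$, this implies $Z\le8y+160y^2$. By (III.2),

$$8y+160y^2\ge\frac{3\sigma_0^2}{16J_0}.$$

The right side is positive and depends only on $k$ and $\sigma_0$. Hence $y\ge c(k,\sigma_0)>0$, that is, $\|U\|_\infty\ge c\,(1-\delta)^\gamma$. *Q.E.D.*

## REFERENCES

AGRAWAL, S., AND N. GOYAL (2012): "Analysis of Thompson Sampling for the Multi-Armed Bandit Problem," *Proceedings of the 25th Conference on Learning Theory*.

BANIHASHEM, K., M. HAJIAGHAYI, S. SHIN, AND A. SLIVKINS (2023): "Bandit Social Learning: Exploration under Myopic Behavior," arXiv:2302.07425.

BANKS, J. S., AND R. K. SUNDARAM (1992): "Denumerable-Armed Bandits," *Econometrica*, 60, 1071–1096.

BAYATI, M., N. HAMIDI, R. JOHARI, AND K. KHOSRAVI (2020): "Unreasonable Effectiveness of Greedy Algorithms in Multi-Armed Bandit with Many Arms," *Advances in Neural Information Processing Systems*, 33.

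BERRY, D. A., R. W. CHEN, A. ZAME, D. C. HEATH, AND L. A. SHEPP (1997): "Bandit Problems with Infinitely Many Arms," *Annals of Statistics*, 25, 2103–2116.

BREZZI, M., AND T. L. LAI (2000): "Incomplete Learning from Endogenous Data in Dynamic Allocation," *Econometrica*, 68, 1511–1516.

BUBECK, S., N. CESA-BIANCHI, AND G. LUGOSI (2013): "Bandits with Heavy Tail," *IEEE Transactions on Information Theory*, 59, 7711–7717.

GITTINS, J., K. GLAZEBROOK, AND R. WEBER (2011): *Multi-Armed Bandit Allocation Indices*, 2nd ed. Chichester: Wiley.

GITTINS, J., AND D. JONES (1974): "A Dynamic Allocation Index for the Sequential Design of Experiments," in *Progress in Statistics* (J. Gani et al., Eds.). Amsterdam: North-Holland, 241–266.

KALVIT, A., AND A. ZEEVI (2020): "From Finite to Countable-Armed Bandits," *Advances in Neural Information Processing Systems*, 33.

KATEHAKIS, M. N., AND A. F. VEINOTT, JR. (1987): "The Multi-Armed Bandit Problem: Decomposition and Computation," *Mathematics of Operations Research*, 12, 262–268.

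KAUFMANN, E., O. CAPPÉ, AND A. GARIVIER (2016): "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models," *Journal of Machine Learning Research*, 17, 1–42.

ROSENBERG, D., E. SOLAN, AND N. VIEILLE (2010): "On the Optimal Amount of Experimentation in Sequential Decision Problems," *Statistics and Probability Letters*, 80, 381–385.

ROTHSCHILD, M. (1974): "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9, 185–202.

WANG, Y., J.-Y. AUDIBERT, AND R. MUNOS (2008): "Algorithms for Infinitely Many-Armed Bandits," *Advances in Neural Information Processing Systems*, 21.
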